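\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort]{natbib}

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\toP}{\overset{P}{\to}}
\newcommand{\toL}{\overset{L}{\to}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof that the Fisher Information Ratio Equals the Expected Asymptotic Variance in Active Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many active learning methods choose their queries by minimizing the Fisher information ratio (FIR). Sourati, Akcakaya, Leen, Erdogmus and Dy justified this choice by showing that FIR bounds the expected asymptotic variance of the log-likelihood ratio from above. Their proof separates two kinds of test points and develops a second-order delta method for one of them. We give a short proof with no case distinction, and it shows that the bound is always an equality. We also prove the asymptotic normality of the maximum likelihood estimator, which the original argument quotes from a textbook. The textbook result has an integrability hypothesis that is missing from the original list of assumptions. We use a weaker one, and show by example that the theorem is false if this hypothesis is simply omitted.
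\end{abstract}

\section{Introduction}
\label{sec:intro}

An active learner decides which samples are sent to an oracle for labeling. In statistical terms, it chooses the \emph{training} marginal $q$ of the covariates, while its performance is measured under a \emph{test} marginal $p$. A common objective for choosing $q$ is the \emph{Fisher information ratio} (FIR), $\tr[\bI_q^{-1}\bI_p]$, where $\bI_q$ and $\bI_p$ are the Fisher information matrices under the two marginals.

The theoretical support for this objective is of two kinds. The first concerns the \emph{mean} of the log-likelihood ratio between the fitted and the true classifier. \citet{zhang} proposed FIR for classification on this ground. Finite-sample bounds were later proved under boundedness or tail conditions by \citet{chaudhuri}, \citet{chen} and \citet{ge}. The second kind concerns the \emph{variance} of the same ratio. The main theorem of \citet[Theorem~4]{sourati} states that its asymptotic variance, averaged over test pairs, is at most FIR, with equality if the score vanishes only on a null set.\footnote{Theorem numbers and assumptions refer to the arXiv version of~\citep{sourati}.} Later work quotes this result as an upper bound~\citep{xu,chen}, and we know of no other proof of it.

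The proof in~\citep{sourati} starts from the asymptotic normality of the maximum likelihood estimator (MLE), quoted from \citet{lehmann}. Test pairs with nonzero score are treated by the delta method. For pairs with zero score, an appendix develops stochastic order estimates, a stochastic Taylor expansion and a chi-square limit at a faster rate. The two cases are then recombined. \emph{We show that one first-order identity handles all test pairs at once.} Our contributions are:
\begin{itemize}
\item Proving the theorem in a few lines from the same starting point, and obtaining equality with no condition on the zeros of the score (section~\ref{sec:main});
\item Deriving that starting point from the same identity, so that the only limit theorems used are the law of large numbers, the central limit theorem, dominated convergence, and the Slutsky and continuous mapping theorems (section~\ref{sec:background});
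\item Showing that both clauses of the original statement can fail under its printed assumptions, which leave out a hypothesis of the textbook result (Appendix~\ref{app:examples}).
\end{itemize}

The tools are classical. Linearizing the likelihood equation is the method of \citet{cramer}, and the integral form of both linearizations below can be found in \citet[Chapters~7 and~18]{ferguson}. Lemma~\ref{lem:ratio} is the ordinary delta method, which is known to allow a zero gradient~\citep[Theorem~3.1]{vaart}. Writing an averaged variance as a trace is standard in experiment design~\citep{fedorov}. What we add is the observation that these tools suffice, the resulting equality, and the two examples.

\section{The Framework and Assumptions}
\label{sec:framework}

Let $z=(\bx,y)$ consist of a covariate and a label from a finite set. The classifier is a conditional model $p(y|\bx,\bt)$ with $\bt\in\Omega\subseteq\mathbb{R}^d$ and true parameter $\bt_0$. All derivatives are taken in $\bt$. The log-likelihood and the score at $\bt_0$ are
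\[
\ell(\bt;z):=\log p(y|\bx,\bt),\qquad \bs(z):=\nabla\ell(\bt_0;z).
\]
We write $\E_q$ and $\E_p$ for expectations under $q(\bx)p(y|\bx,\bt_0)$ and $p(\bx)p(y|\bx,\bt_0)$, and put $\bI_q:=\E_q[\bs\bs^\top]$ and $\bI_p:=\E_p[\bs\bs^\top]$. The following assumptions are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item \textit{(Sampling):} The training pairs $z_1,z_2,\dots$ are independent with distribution $q(\bx)p(y|\bx,\bt_0)$.
\item \textit{(Differentiability):} $\Omega$ contains a closed ball $B$ of positive radius centered at $\bt_0$, on which $\ell(\cdot\,;z)$ is $\mathcal{C}^2$ for every $z$.
\item \textit{(Invertibility):} $\bI_q$ and $\bI_p$ are finite, and $\bI_q$ is invertible.
\item \textit{(Consistent roots):} The estimator $\hat{\bt}_n$ solves $\sum_{i=1}^n\nabla\ell(\bt;z_i)=\mathbf{0}$ with probability tending to one, and $\bd_n:=\hat{\bt}_n-\bt_0\toP\mathbf{0}$.
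\end{enumerate}
Here (A1)--(A3) follow from assumptions 0--8 of~\citep{sourati}, and (A4) is the convention for the MLE adopted in section~3.3 of that paper. Resetting $\hat{\bt}_n$ to $\bt_0$ whenever it falls outside $B$ preserves (A4) and all limit laws, so we take $\hat{\bt}_n\in B$.

The proof in~\citep{sourati} has one more input, the limit
\begin{equation}
\sqrt{n}\,\bd_n\;\toL\;\mathcal{N}(\mathbf{0},\bI_q^{-1}),
\tag{N}\label{eq:N}
\end{equation}
quoted from~\citep[Chapter~6, Theorem~5.1]{lehmann}. That theorem requires an integrable Hessian at $\bt_0$ and an integrable bound on the third derivatives near $\bt_0$. The latter requirement does not appear in~\citep{sourati}. By the mean value theorem, the two requirements imply that, for a small enough ball $B$,
\begin{equation}
\E_q\Big[\sup_{\bt\in B}\|\nabla^2\ell(\bt;z)\|\Big]<\infty .
\tag{D}\label{eq:D}
\end{equation}
This weaker condition is all that we need to prove~\eqref{eq:N}. It holds automatically when $q$ is supported on a finite pool. Our theorem is stated under \emph{either} \eqref{eq:D} \emph{or} \eqref{eq:N}, so it covers every model in which the first step of the original proof is valid.

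\section{Background}
\label{sec:background}

This section proves~\eqref{eq:N}. A reader who takes it as known, as~\citep{sourati} does, can go directly to section~\ref{sec:main}.

\subsection{Fisher Information}

Differentiating the finite sum $\sum_y e^{\ell(\bt;\bx,y)}=1$ once and twice gives $\sum_y e^{\ell}\,\nabla\ell=\mathbf{0}$ and $\sum_y e^{\ell}\,(\nabla^2\ell+\nabla\ell\,\nabla^\top\ell)=\mathbf{0}$. Set $\bt=\bt_0$ and average over $q(\bx)$. All terms are integrable under (A3) and~\eqref{eq:D}, and we get
\begin{equation}
\label{eq:fisher}
\E_q[\bs]=\mathbf{0},\qquad \E_q[\nabla^2\ell(\bt_0;z)]=-\bI_q .
\end{equation}

\subsection{Asymptotic Normality of MLE}

For a scalar- or vector-valued function $f$ that is $\mathcal{C}^1$ on $B$, with Jacobian $Df$, the fundamental theorem of calculus gives
\begin{equation}
\label{eq:ftc}
f(\hat{\bt}_n)-f(\bt_0)=\Big[\int_0^1 Df(\bt_0+t\bd_n)\,dt\Big]\bd_n .
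\end{equation}
We apply this identity here to the training score, and in section~\ref{sec:main} to the test log-likelihood.

\begin{lemma}
\label{lem:normal}
Condition~\eqref{eq:D} implies~\eqref{eq:N}.
\end{lemma}

\begin{proof}
Put
\[
\bS_n:=\frac{1}{\sqrt n}\sum_{i=1}^n\bs(z_i),\qquad
\bH_n:=-\frac1n\sum_{i=1}^n\int_0^1\nabla^2\ell(\bt_0+t\bd_n;z_i)\,dt .
\]
Whenever $\hat{\bt}_n$ is a root, \eqref{eq:ftc} with $f=\sum_i\nabla\ell(\cdot\,;z_i)$ reads $\bS_n=\bH_n\sqrt n\,\bd_n$.

Let $w_r(z)$ be the supremum of $\|\nabla^2\ell(\bt;z)-\nabla^2\ell(\bt_0;z)\|$ over $\bt\in B$ with $\|\bt-\bt_0\|\le r$. For fixed $r>0$, the event $\|\bd_n\|\le r$ has probability tending to one, and on it
\[
\|\bH_n-\bI_q\|\;\le\;\Big\|\frac1n\sum_{i=1}^n\nabla^2\ell(\bt_0;z_i)+\bI_q\Big\|+\frac1n\sum_{i=1}^n w_r(z_i).
\]
By~\eqref{eq:fisher} and the law of large numbers, the right side tends in probability to $\E_q[w_r]$. By (A2), \eqref{eq:D} and dominated convergence, $\E_q[w_r]\to0$ as $r\to0$. Hence $\bH_n\toP\bI_q$, and so $\sqrt n\,\bd_n=\bH_n^{-1}\bS_n$ with probability tending to one. The central limit theorem gives $\bS_n\toL\mathcal{N}(\mathbf{0},\bI_q)$, and Slutsky's theorem gives~\eqref{eq:N}.
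\end{proof}

\section{Fisher Information Ratio as an Exact Variance}
\label{sec:main}

The quantity to be compared with FIR is
\[
V:=\E_p\Big[\Var_q\Big(\lim_{n\to\infty}\sqrt n\,\big[\ell(\hat{\bt}_n;z)-\ell(\bt_0;z)\big]\Big)\Big].
\]
As in~\citep{sourati}, the limit is in law over the training data, with the test pair $z$ held fixed. The variance of the limit law is then averaged over $z$.

\subsection{Asymptotic Distribution of the Log-likelihood Ratio}

\begin{lemma}
\label{lem:ratio}
If $\sqrt n\,\bd_n\toL\bW$, then for every test pair $z$,
\[
\sqrt n\,\big[\ell(\hat{\bt}_n;z)-\ell(\bt_0;z)\big]\;\toL\;\bs(z)^\top\bW .
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:ftc}, the left side equals $\big[\int_0^1\nabla\ell(\bt_0+t\bd_n;z)\,dt\big]^\top\sqrt n\,\bd_n$. The integral tends to $\bs(z)$ in probability, since $\nabla\ell(\cdot\,;z)$ is continuous and $\bd_n\toP\mathbf{0}$. Slutsky's theorem gives the claim.
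\end{proof}

\subsection{Establishing the Equality}

\begin{theorem}
\label{thm:main}
Assume (A1)--(A4), and either~\eqref{eq:D} or~\eqref{eq:N}. Then
\[
V=\tr\big[\bI_q^{-1}\bI_p\big].
\]
In particular, both the upper bound and the equality clause of~\citep[Theorem~4]{sourati} hold.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:normal}, \eqref{eq:N} holds in either case, so Lemma~\ref{lem:ratio} applies. It gives
\begin{equation}
\label{eq:trace}
V=\E_p\big[\bs^\top\Cov(\bW)\,\bs\big]=\tr\big[\Cov(\bW)\,\E_p[\bs\bs^\top]\big]=\tr\big[\Cov(\bW)\,\bI_p\big],
\end{equation}
and $\Cov(\bW)=\bI_q^{-1}$.
\end{proof}

\begin{remark}
A pair with zero score contributes zero both to $V$ and to $\bI_p$, which is why it needs no separate treatment. In~\citep{sourati} the inequality comes from weighting the variance at a test pair by the probability that the score is nonzero. The pair is fixed when the variance is taken, so no such weight occurs. Lemma~\ref{lem:ratio} also covers pairs with zero score and singular Hessian, which belong to neither case of~\citep[Theorem~3]{sourati}.
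\end{remark}

\section{Conclusion}

At the scale $n^{-1/2}$, the log-likelihood ratio at any test pair is asymptotically the inner product of the score with the estimation error. Averaging the variance of this product gives FIR exactly, with no second-order limit theory. Thus minimizing FIR over training marginals that satisfy our assumptions is the same as minimizing the expected asymptotic variance itself.

\appendix
\section{The Integrability Hypothesis Cannot Be Omitted}
\label{app:examples}

This appendix is not used in the proof. It shows that assumptions 0--8 of~\citep{sourati} and (A4) alone imply neither clause of the original theorem. Besides (A1)--(A3), those assumptions ask for a compact $\Omega$, a $\mathcal{C}^3$ log-likelihood, a common support, identifiability, and positive definite Fisher information at every parameter.

In both examples $\Omega=[-1,1]$, $\theta_0=0$, $y\in\{0,1\}$ and $p=q$, so FIR equals $1$. We write $\sigma(u)=1/(1+e^{-u})$ and $\mu(x,\theta)=p(1|x,\theta)$. The function $\mu$ will be smooth in $\theta$ with values in $(0,1)$, which gives differentiability and a common support. Note that~\eqref{eq:trace} is valid for any limit $\bW$ with finite variance.

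\subsection{Failure of the Equality Clause}

Let $x$ be standard Cauchy, and consider logistic regression with an offset:
\[
\mu(x,\theta)=\sigma\big(x\theta-\log(1+x^2)\big).
\]
The model is identifiable, and the score $x(y-\mu)$ vanishes only on the null set $x=0$. The conditional information $x^2\mu(1-\mu)$ is at most $1$ if $x\theta\le0$, and at most $x^2(1+x^2)e^{-|x\theta|}$ otherwise. It is therefore bounded in $x$ for each $\theta$, and the Fisher information is finite and positive on $\Omega$.

The training score $U_n(\theta)=\sum_i x_i\big(y_i-\mu(x_i,\theta)\big)$ is almost surely a sum of strictly decreasing functions, and $U_n(0)=O_p(\sqrt n)$. Fix $\varepsilon>0$. With probability tending to one, some $x_i$ exceeds $n^{3/4}$. For this covariate $x_i\varepsilon/\sqrt n\ge\varepsilon x_i^{1/3}$, so $\mu(x_i,\varepsilon/\sqrt n)-\mu(x_i,0)\ge\frac12$ once $n$ is large. Hence, with probability tending to one,
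\[
U_n(\varepsilon/\sqrt n)\le U_n(0)-\tfrac12 n^{3/4}<0 .
\]
A covariate below $-n^{3/4}$ likewise gives $U_n(-\varepsilon/\sqrt n)>0$. The unique root, which is the global MLE, thus satisfies $\sqrt n\,\hat\theta_n\toP0$. By~\eqref{eq:trace}, $V=0\ne1$.

\subsection{Failure of the Upper Bound}

Let the covariate be a positive integer $k$ with $q(k)\propto k^{-3/2}$, and let
\[
\mu(k,\theta)=\sigma\big(\theta+\psi_k(\theta)\big),
\]
where $\psi_k\ge0$ is smooth and even, has maximum $k^3$, and has compact support in $J_k=\{\theta:\frac1{k+1}<|\theta|<\frac1k\}$. Each $\theta$ lies in at most one $J_k$. Hence the model is identifiable and its Fisher information is finite and positive on $\Omega$, with value $\frac14$ at $\theta_0$.

Take $k=\lceil\sqrt n/4\rceil$. Since $nq(k)\to\infty$, the pair $(k,0)$ is in the training set with probability tending to one. In that case the training log-likelihood is at most $1-k^3$ at the peaks of $\psi_k$. At the four endpoints of $J_k$ every $\psi_j$ vanishes, so there it is at least $n\log\sigma(-1)>-2n$. For large $n$ we have $1-k^3<-2n$. Each of the two intervals forming $J_k$ then contains an interior minimum, and hence a root of the likelihood equation.

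Select a root in the positive interval if $y_1=1$, and in the negative interval otherwise. These roots need not maximize the likelihood, but they satisfy (A4). Now $\sqrt n\,\hat\theta_n$ converges in law to $\pm4$ with equal probabilities, and~\eqref{eq:trace} gives $V=16\cdot\frac14=4>1$.

\end{document}
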